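\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newtheorem{assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{Remark}{Remark}

\title{A Short Proof of the Misclassification Formula for High-Dimensional Regularized Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The misclassification rate of regularized linear discriminant analysis (RLDA) is close, in high dimensions, to an explicit function of the population parameters. Zhang, Pu, Yan and Hu proved a non-asymptotic form of this fact from resolvent estimates that rest on the anisotropic local law. We give a short self-contained proof, using one product rule, Gaussian integration by parts and Gaussian concentration. It needs fewer assumptions and yields a sub-Gaussian tail at scale $n^{-1/2}$. The same authors state a limit for their spectrally enhanced classifier (SEDA). We show by an explicit example that this limit is incorrect, and derive the correct one from the calculation used for RLDA.
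\end{abstract}

\section{Introduction}
Linear discriminant analysis separates two populations by a hyperplane computed from the sample means and the inverse sample covariance matrix. When the dimension is comparable to the sample size, this inverse is usually stabilized by a ridge term, following \citet{friedman}.

Specifically, take $n_i$ independent observations from $\mathcal N(\mu_i,\Sigma)$ in $\mathbb R^p$, $i=1,2$, with $n=n_1+n_2\ge3$. Let $\bar x_1,\bar x_2$ be the sample means and $S_n$ the pooled sample covariance matrix, with divisor $n-2$. For a positive definite matrix $V$, consider the rule that assigns $x$ to the first class when $(2x-\bar x_1-\bar x_2)\T V(\bar x_1-\bar x_2)>0$. Under equal priors its error, given the training data, is
\begin{equation}\label{rate}
R(V)=\frac12\sum_{i=1}^2\Phi\left(\frac{(-1)^i(2\mu_i-\bar x_1-\bar x_2)\T V(\bar x_1-\bar x_2)}{2\sqrt{(\bar x_1-\bar x_2)\T V\Sigma V(\bar x_1-\bar x_2)}}\right),
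\end{equation}
where $\Phi$ is the standard normal distribution function. The error of RLDA is $R_{\rm RLDA}(\lambda)=R((S_n+\lambda I)^{-1})$.

Asymptotic formulas for this error were obtained by \citet{zollanvari}, \citet{elkhalil}, \citet{dobriban} and \citet{wang}. \citet[Theorem 1]{zhang} gave an approximation at finite $n$ and $p$, with error $O(n^{-(1-\varepsilon)/2})$ outside an event of probability $O(n^{-D})$. Their proof, the only one we know, imports its two resolvent estimates from \citet{hastie}. Those are derived from the anisotropic local law of \citet{knowles} by perturbing $\Sigma$ and differentiating in the perturbation. Estimates of this kind can also be reached by leave-one-out expansions, which cover non-Gaussian data; see \citet{louart}, \citet{misiakiewicz} and, for bounds in probability under four moments, \citet{stark}.

Our tools are classical. The first integration by parts below is a case of the Stein--Haff identity \citep{haff}. Combining such identities with variance bounds is the method of \citet{pastur} and \citet{hachem}, which is the closest precedent for our argument; see also \citet{benaych}. The resolvent formulas themselves are known, including those with two spectral parameters \citep{green,stark}. Our contributions are the following.
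\begin{itemize}
\item We prove Theorem 1 of \citet{zhang}, in a stronger form, without quoting any result from random matrix theory. After whitening, every remainder has a deterministic bound. One product rule, applied twice, then gives the means of both the resolvent and its square. The two resulting scalar equations have slope at least one, so they need no stability analysis. One concentration step handles the sample means and the sample covariance matrix together. The proof uses no local law, complex spectral parameter, leave-one-out expansion or Hanson--Wright inequality.
\item Theorem 2 of \citet{zhang}, their main theorem on SEDA, cannot be reproved, because it is false as stated. We give a counterexample, locate the faulty step, and prove a corrected formula. This part quotes one further result, the exact separation theorem of Bai and Silverstein, and uses it only to locate the outlying eigenvalues.
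\end{itemize}

\paragraph{Paper Organization.} Section \ref{sec2} states the result for RLDA. Section \ref{sec3} treats SEDA, with the corrected formula in Subsection \ref{sub31} and the counterexample in Subsection \ref{sub32}. Section \ref{sec4} concludes. The proofs are in the Appendix, whose first part contains the entire proof of Theorem \ref{thm1}.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms. The eigenpairs of $\Sigma$ and $S_n$ are $(s_j,v_j)$ and $(a_j,u_j)$, with eigenvalues in decreasing order and unit eigenvectors. The point mass at $s$ is $\delta_s$. In Theorem \ref{thm1} and its proof, $c,C>0$ depend only on the constant $M\ge1$ of the assumptions, and $O(t)$ denotes a scalar or matrix of norm at most $Ct$.

\section{Misclassification rate of RLDA}\label{sec2}
We keep the quantities of \citet{zhang}. Put $\mu=\Sigma^{-1/2}(\mu_1-\mu_2)\ne0$ and
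\[
H_n=\frac1p\sum_{i=1}^p\delta_{s_i},\qquad G_n=\frac1{\|\mu\|^2}\sum_{i=1}^p\langle\mu,v_i\rangle^2\delta_{s_i}.
\]
Let $\lambda,y>0$ and let $H,G$ be distributions on $[0,\infty)$. The Mar\v{c}enko--Pastur equation for $m=m(-\lambda;H,y)$ reads $m=\int(\kappa s+\lambda)^{-1}\dd H(s)$, where $\kappa=1-y+y\lambda m\ge0$. Eliminating $m$ turns it into
\begin{equation}\label{mp}
\varphi(\kappa)=1,\qquad \varphi(x):=x+y\int\frac{xs}{xs+\lambda}\,\dd H(s).
\end{equation}
Since $\varphi(0)=0$ and $\varphi'\ge1$ on $[0,\infty)$, the solution is unique, lies in $(0,1]$, and satisfies
\begin{equation}\label{slope}
|x-\kappa|\le|\varphi(x)-1|\qquad(x\ge0).
\end{equation}
Set
\[
b(s)=\frac s{\kappa s+\lambda},\qquad
\rho=\frac{1+y\int b\,\dd H}{1+y\int\lambda s(\kappa s+\lambda)^{-2}\,\dd H(s)}.
\]
The identity $b(s)=\kappa b(s)^2+\lambda s(\kappa s+\lambda)^{-2}$ shows that $\rho\ge1$ and that $\rho$ is the factor $1+ym_1(-\lambda;H,y)$ of \citet{zhang}. Their four functionals of $(\lambda;H,G,y)$ are therefore
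\[
T_1=\int b\,\dd H,\quad U_1=\|\mu\|^2\int b\,\dd G,\quad
T_2=\rho\int b^2\,\dd H,\quad U_2=\rho\|\mu\|^2\int b^2\,\dd G.
\]

\begin{assumption}\label{as1}
$\Sigma$ is deterministic and positive definite, $\|\Sigma\|\le M$, and $\|\mu\|\le M$.
\end{assumption}
\begin{assumption}\label{as2}
The ratios $y_{in}=p/n_i$ lie in $[1/M,M]$ for $i=1,2$.
\end{assumption}
\begin{assumption}\label{as3}
$\int s^{-1}\,\dd H_n(s)\le M$.
\end{assumption}
\begin{Remark}
\citet{zhang} assume in addition that $\|\mu\|\ge1/M$ and $|1-p/n|\ge1/M$. Neither is needed here. Assumption \ref{as3} serves only to keep the denominator in the next theorem away from zero.
\end{Remark}

\begin{Theorem}[Sub-Gaussian approximation of the RLDA error]\label{thm1}
Let Assumptions \ref{as1}--\ref{as3} hold and let $1/M\le\lambda\le M$. Evaluate $T_1,T_2,U_1,U_2$ at $(\lambda;H_n,G_n,p/n)$ and put
\[
\bar R=\frac12\sum_{i=1}^2\Phi\left(-\frac{U_1+(-1)^i(y_{1n}-y_{2n})T_1}{2\sqrt{U_2+(y_{1n}+y_{2n})T_2}}\right).
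\]
Then, for all $t>0$,
\[
P\big(|R_{\rm RLDA}(\lambda)-\bar R|>t\big)\le Ce^{-cnt^2}.
\]
\end{Theorem}
\begin{Remark}
For $t=n^{-(1-\varepsilon)/2}$ the right side is $Ce^{-cn^\varepsilon}\le C(M,D,\varepsilon)n^{-D}$. This is Theorem 1 of \citet{zhang}, whose constants may depend on $\varepsilon$ by the convention opening their Appendix. Taking $t^2=D\log n/(cn)$ gives the better error $C(M,D)\sqrt{\log n/n}$ with probability at least $1-Cn^{-D}$.
\end{Remark}

\section{Spectral enhancement}\label{sec3}
Fix $r_1,r_2\ge0$ and let $\mathbb J$ consist of the first $r_1$ and the last $r_2$ indices in $\{1,\dots,p\}$. SEDA changes the ridge term along the corresponding sample eigenvectors. For fixed $\lambda>0$ and $\ell_j<1$, its error is
\[
R_{\rm SEDA}=R\Big(\Big[S_n+\lambda\Big(I-\sum_{j\in\mathbb J}\ell_ju_ju_j\T\Big)\Big]^{-1}\Big).
\]
The sign restrictions that \citet{zhang} place on the $\ell_j$ will not be needed.

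\subsection{Corrected asymptotic misclassification rate}\label{sub31}
\begin{assumption}\label{as4}
As $n\to\infty$, $p/n_i\to y_i\in(0,\infty)$, $p/n\to y$, and $H_n$ converges weakly to some $H\ne\delta_0$.
\end{assumption}
For $\omega$ outside the support of $H$ define
\[
\psi(\omega)=\omega-y\omega\int\frac{s\,\dd H(s)}{s-\omega},\qquad\text{so that}\qquad
\psi'(\omega)=1-y\int\frac{s^2\,\dd H(s)}{(s-\omega)^2}.
\]
\begin{assumption}[Spiked model]\label{as5}
Each spike $s_j$, $j\in\mathbb J$, is a fixed positive number, lies at distance at least $1/M$ from all other eigenvalues of $\Sigma$, and satisfies $\psi'(s_j)>0$.
\end{assumption}
\begin{Remark}
The inequality $\psi'(s_j)>0$ is the spike condition of \citet{zhang}. They state the gap condition only between spikes, but their contour argument uses a gap to all other eigenvalues, so we make this explicit. We also exclude the degenerate limit $H=\delta_0$.
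\end{Remark}

For $j\in\mathbb J$ put $\beta_j=\langle\mu,v_j\rangle^2$ and
\[
\psi_j=\psi(s_j),\qquad \chi_j=\frac{s_j\psi'(s_j)}{\psi_j},\qquad
d_j=s_j\chi_j\left(\frac1{\psi_j+\lambda(1-\ell_j)}-\frac1{\psi_j+\lambda}\right).
\]
Here $\psi_j>0$, because $\psi_j/s_j-\psi'(s_j)=y\int ss_j(s-s_j)^{-2}\dd H(s)\ge0$. In this section $\kappa,T_1,T_2,U_1,U_2$ are evaluated at $(\lambda;H,G_n,y)$. The following lemma supplies what is needed about the sample eigenvectors.

\begin{lemma}[Weighted overlaps of spiked eigenvectors]\label{lem1}
Let $B=\Sigma^{1/2}(S_n+\lambda I)^{-1}\Sigma^{1/2}$ and $P_j=\Sigma^{1/2}u_ju_j\T\Sigma^{1/2}$. Under Assumptions \ref{as1}, \ref{as4} and \ref{as5}, almost surely, for $j,k\in\mathbb J$ we have $a_j\to\psi_j$ and
\begin{gather*}
\mu\T P_j\mu=s_j\chi_j\beta_j+o(1),\qquad
\mu\T P_jB\mu=\frac{s_j^2\chi_j\beta_j}{\kappa(\psi_j+\lambda)}+o(1),\\
\mu\T P_jP_k\mu=\I\{j=k\}\frac{s_j^2\chi_j^2\beta_j}{\psi'(s_j)}+o(1).
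\end{gather*}
\end{lemma}
\begin{Remark}
The first overlap is known; see \citet{paul} for $H=\delta_1$ and Lemma 1 of \citet{zhang}. The other two are needed for the denominator of \eqref{rate}. Related overlaps occur in \citet{green}.
\end{Remark}

\begin{Theorem}[Corrected error of SEDA]\label{thm2}
Under Assumptions \ref{as1}, \ref{as4} and \ref{as5}, let
\[
U_1^*=U_1+\sum_{j\in\mathbb J}\beta_jd_j,\qquad
U_2^*=U_2+\sum_{j\in\mathbb J}\beta_j\left(\frac{2s_jd_j}{\kappa(\psi_j+\lambda)}+\frac{d_j^2}{\psi'(s_j)}\right).
\]
Then, almost surely,
\[
R_{\rm SEDA}-\frac12\sum_{i=1}^2\Phi\left(-\frac{U_1^*+(-1)^i(y_1-y_2)T_1}{2\sqrt{U_2^*+(y_1+y_2)T_2}}\right)\longrightarrow0.
\]
\end{Theorem}

\subsection{A counterexample to the earlier formula}\label{sub32}
Theorem 2 of \citet{zhang} asserts a different limit, namely the RLDA formula with each atom $s_i$ of $H_n$ and $G_n$ moved to
\[
f(s_i)=\Big[1+\sum_{j\in\mathbb J}\frac{\ell_j}{1-\ell_j}\chi_j(i)\Big]s_i .
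\]
Here $\chi_j(i)=s_j/(s_i-s_j)-\omega_j/(s_i-\omega_j)$ for $i\ne j$, $\chi_j(j)=1-\sum_{i\ne j}\chi_j(i)$, and $\omega_j$ is the $j$th largest root of $p^{-1}\sum_is_i/(s_i-\omega)=1/y$.

\begin{example}
Take
\[
\Sigma=\operatorname{diag}(3,1,\dots,1),\quad \mu=v_1,\quad n_1=n_2=p/4,\quad \mathbb J=\{1\},\quad \lambda=3/2,\quad \ell_1=-1.
\]
Then $H=\delta_1$, $y=2$, $y_1=y_2=4$, $\kappa=1/2$, $b(s)=2s/(s+3)$, $\rho=8/7$ and $T_2=2/7$. Also $\psi_1=6$, $\psi'(3)=1/2$, $\chi_1=1/4$ and $d_1=-1/60$. Hence $U_1^*=59/60$ and $U_2^*=8/7-47/1800$, and Theorem \ref{thm2} gives
\[
R_{\rm SEDA}\longrightarrow\Phi\Big(-\tfrac12\sqrt{24367/85742}\Big)\approx0.395\quad\text{almost surely.}
\]

For the earlier formula, $\omega_1\in(1,3)$ solves $3/(3-\omega)=p/2+(p-1)/(\omega-1)$. Thus $\omega_1\to3$ and $p(3-\omega_1)\to3$. For $i\ne1$ we get $\chi_1(i)=(3-\omega_1)/(2\omega_1-2)\sim3/(4p)$, so $\chi_1(1)\to1/4$. The moved measures converge to $H_f=\delta_1$ and $G_f=\delta_{21/8}$, and all of Assumptions 4--8 of \citet{zhang} hold. Since $b(21/8)=14/15$, their limit is
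\[
\Phi\Big(-\tfrac12\sqrt{343/1292}\Big)\approx0.398,
\]
which is a different number. Their bias correction vanishes when $n_1=n_2$, so the example also contradicts their Corollary 2.
\end{example}
\begin{Remark}
The faulty step is the lemma that opens their proof of Theorem 2. It passes from convergence of quadratic forms in deterministic vectors to $\|u_ju_j\T-\sum_i\chi_j(i)v_iv_i\T\|\to0$. In the example the first matrix has norm $1$, while the norm of the second tends to $1/4$.
\end{Remark}

\section{Conclusion}\label{sec4}
The finite-sample formula for the RLDA error follows from two expectations and one concentration inequality, and both expectations come from the same product rule. With two ridge parameters, the calculation also determines the error of SEDA. That error is a finite-rank correction of the RLDA error, and in general it differs from the value obtained by moving the population spikes to $f(s_j)$. Tuning rules for SEDA derived from the latter should be revisited with Theorem \ref{thm2}.

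\section*{Appendix}
We use two standard facts \citep[see][]{blm,ps}. Let $Z$ have independent Gaussian coordinates with variances at most $\sigma^2$, and let $F$ be a real $L$-Lipschitz function.
\begin{itemize}
\item \emph{Integration by parts.} If $F$ is smooth and $Z_i\sim\mathcal N(0,\sigma^2)$, then $\E[Z_iF(Z)]=\sigma^2\E[\partial_iF(Z)]$.
\item \emph{Concentration.} $P(|F(Z)-\E F(Z)|>t)\le2e^{-t^2/(2\sigma^2L^2)}$. Integrating in $t$ gives $\E|F(Z)-\E F(Z)|\le3\sigma L$.
\end{itemize}

\subsection*{Proof of Theorem \ref{thm1}}
Let $N=n-2$; note that $p$, $n$ and $N$ are comparable. By Cochran's theorem we may write
\[
\bar x_i=\mu_i+\Sigma^{1/2}g_i,\qquad S_n=\Sigma^{1/2}XX\T\Sigma^{1/2},
\]
where $g_1,g_2,X$ are independent, $g_i\sim\mathcal N(0,I/n_i)$, and $X$ is $p\times N$ with independent $\mathcal N(0,1/N)$ entries. Put
\[
\Lambda=\lambda\Sigma^{-1},\qquad B=\Sigma^{1/2}(S_n+\lambda I)^{-1}\Sigma^{1/2}=(XX\T+\Lambda)^{-1},\qquad \bar B=(\kappa I+\Lambda)^{-1}=b(\Sigma).
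\]
As in \citet{zhang}, substitution in \eqref{rate} gives $R_{\rm RLDA}=\frac12\sum_{i=1}^2\Phi\big(-A_i/(2\sqrt{A_3})\big)$, where
\begin{equation}\label{A}
\begin{aligned}
A_1&=(\mu-g_2)\T B(\mu-g_2)-g_1\T Bg_1,\\
A_2&=(\mu+g_1)\T B(\mu+g_1)-g_2\T Bg_2,\\
A_3&=(\mu+g_1-g_2)\T B^2(\mu+g_1-g_2).
\end{aligned}
\end{equation}
We write $B',\bar B',\kappa'$ for the same objects at a second value $\lambda'\in[1/M,M]$. Theorem \ref{thm1} needs only $\lambda'=\lambda$; the general case has the same proof and is used for SEDA.

Since $\Lambda\succeq M^{-2}I$ and $XX\T\preceq B^{-1}$, we have $\|B\|\le M^2$ and $\|B^{1/2}X\|\le1$ for every $X$. So $B$, $BX$ and $X\T BX$ are $O(1)$. From
\begin{equation}\label{dB}
\dd B=-B\,\dd X\,X\T B-BX\,\dd X\T B,
\end{equation}
the differential of each of these three matrices is a sum of at most four terms of the form $O(1)\,\dd X\,O(1)$ or $O(1)\,\dd X\T O(1)$. Consequently these matrices, and the products $BB'$ and $(BX)\T(B'X)$, are bounded in operator norm and are $C$-Lipschitz in $X$ for the Frobenius norm.

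\begin{lemma}\label{lem2}
Under Assumptions \ref{as1} and \ref{as2},
\[
\E B=\bar B+O(1/n),\qquad \E[BB']=\rho_{\lambda,\lambda'}\bar B\bar B'+O(1/n),\qquad
\rho_{\lambda,\lambda'}:=\frac{1+n^{-1}\tr\bar B'}{1+n^{-1}\tr(\Lambda\bar B\bar B')}.
\]
Note that $\rho_{\lambda,\lambda}=\rho$.
\end{lemma}
\begin{proof}
For a smooth Lipschitz function $Y(X)$ with values in $\mathbb R^{N\times p}$, define the $p\times p$ matrix
\[
(\dv Y)_{ij}=\frac1N\sum_{l=1}^N\frac{\partial Y_{lj}}{\partial X_{il}}.
\]
Integration by parts says that $\E[XY]=\E[\dv Y]$. Clearly $\dv X\T=I$. By \eqref{dB}, the $(l,j)$ entry of $Y\,\partial B/\partial X_{il}$ is $-(YB)_{li}(X\T B)_{lj}-(YBX)_{ll}B_{ij}$. Summing over $l$ gives the product rule
\begin{equation}\label{rule}
\dv(YB)=(\dv Y)B-\frac1N\tr(YBX)\,B-\frac1N(YB)\T X\T B .
\end{equation}
Apply it to $Y=X\T$, and then to $Y=X\T B$ with $B'$ as the right factor. Both times the last term is $O(1/n)$, so
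\[
\dv(X\T B)=\xi B+O(1/n),\qquad \dv(X\T BB')=\xi BB'-(\zeta-1)B'+O(1/n),
\]
where
\[
\xi=1-\frac1N\tr(X\T BX)\in[0,1],\qquad \zeta=1+\frac1N\tr(X\T BB'X)=O(1).
\]
The trace of an $N\times N$ matrix is at most $\sqrt N$ times its Frobenius norm. Hence $\xi$ and $\zeta$ are $CN^{-1/2}$-Lipschitz, and by concentration they are within $O(1/n)$ of their means $\bar\xi,\bar\zeta$ in $L^1$. Taking expectations and using $XX\T B=I-\Lambda B$, we obtain
\begin{equation}\label{two}
(\bar\xi I+\Lambda)\,\E B=I+O(1/n),\qquad (\bar\xi I+\Lambda)\,\E[BB']=\bar\zeta\,\E B'+O(1/n).
\end{equation}

It remains to identify the two scalars. For $x\ge0$ both $(xI+\Lambda)^{-1}$ and $\Lambda(xI+\Lambda)^{-1}$ are $O(1)$, so multiplying \eqref{two} by either matrix preserves the error terms. The first equation gives
\[
1-\bar\xi=\frac1N\tr(I-\Lambda\,\E B)=\frac{\bar\xi}n\tr(\bar\xi I+\Lambda)^{-1}+O(1/n).
\]
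This says that $\varphi(\bar\xi)=1+O(1/n)$, so $\bar\xi=\kappa+O(1/n)$ by \eqref{slope}. We may therefore replace $\bar\xi$ by $\kappa$ in \eqref{two}, which yields
\[
\E B=\bar B+O(1/n),\qquad (\kappa I+\Lambda)\,\E[BB']=\bar\zeta\bar B'+O(1/n).
\]
In the same way, the last equation gives
\[
\bar\zeta-1=\frac1N\tr\big(\E B'-\Lambda\,\E[BB']\big)=\frac1n\tr\bar B'-\frac{\bar\zeta}n\tr(\Lambda\bar B\bar B')+O(1/n).
\]
Since $\tr(\Lambda\bar B\bar B')\ge0$, solving for $\bar\zeta$ shows that $\bar\zeta=\rho_{\lambda,\lambda'}+O(1/n)$.
\end{proof}

\begin{lemma}\label{lem3}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $(K,\bar K)$ be $(B,\bar B)$ or $(BB',\rho_{\lambda,\lambda'}\bar B\bar B')$. Let $z\sim\mathcal N(\nu,\tau I/p)$ be independent of $X$, with $\|\nu\|\le M$ and $0\le\tau\le2M$. Then
\[
P\Big(\Big|z\T Kz-\nu\T\bar K\nu-\frac\tau p\tr\bar K\Big|>t\Big)\le Ce^{-cnt^2}\qquad(0<t\le1).
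\]
\end{lemma}
\begin{proof}
Let $\hat z$ be the projection of $z$ onto the centered ball of radius $1+\E\|z\|\le C$. Concentration of $\|z\|$ gives $P(\hat z\ne z)\le2e^{-cn}$. The variable $F=\hat z\T K\hat z$ is a $C$-Lipschitz function of $(X,z)$, so $P(|F-\E F|>t/2)\le2e^{-cnt^2}$. By the Cauchy--Schwarz inequality, the bound $\E\|z\|^4\le C$ and Lemma \ref{lem2},
\[
\E F=\E[z\T Kz]+O(e^{-cn})=\nu\T\bar K\nu+\frac\tau p\tr\bar K+O(1/n).
\]
This proves the claim for $C/n\le t\le1$. For smaller $t$ it is trivial.
\end{proof}

Apply Lemma \ref{lem3}, with $\lambda'=\lambda$, to the five quadratic forms in \eqref{A}. In each of them $\nu\in\{0,\mu\}$ and $\tau\in\{y_{1n},y_{2n},y_{1n}+y_{2n}\}$. For $0<t\le1$, with probability at least $1-Ce^{-cnt^2}$,
\begin{equation}\label{Aapprox}
\big|A_i-U_1-(-1)^i(y_{1n}-y_{2n})T_1\big|\le t\quad(i=1,2),\qquad
\big|A_3-U_2-(y_{1n}+y_{2n})T_2\big|\le t.
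\end{equation}
By $\rho\ge1$, Jensen's inequality and Assumption \ref{as3},
\[
(y_{1n}+y_{2n})T_2\ge\frac2M\Big(\int\Big(\kappa+\frac\lambda s\Big)\dd H_n(s)\Big)^{-2}\ge2c_0,\qquad c_0:=\frac1{M(1+M^2)^2}.
\]
The function $(u,v)\mapsto\Phi(-u/(2\sqrt v))$ is $C$-Lipschitz on $\mathbb R\times[c_0,\infty)$. So for $t\le c_0$, \eqref{Aapprox} implies $|R_{\rm RLDA}-\bar R|\le C_1t$, where we may take $C_1\ge1/c_0$. Rescaling $t$ proves the theorem for deviations up to $1$, and larger deviations are impossible. \qed

\subsection*{Proof of Lemma \ref{lem1}}
We continue the estimates of Lemma \ref{lem3} analytically and read off their poles. The change of variable $\omega\mapsto\psi(\omega)$ is standard \citep{mestre} and is also used by \citet{zhang}.

\emph{Eigenvalues.} We use the exact separation theorem of \citet{bs98,bs99} in the following form; see \citet[Lemma 3.1, Proposition 3.2 and the proof of Theorem 4.1]{baiyao}. Under Assumptions \ref{as1} and \ref{as4}, suppose that $\alpha>0$ has a fixed neighborhood free of eigenvalues of $\Sigma$ for all large $n$, and that $\psi'(\alpha)>0$. Then, almost surely, for all large $n$ the matrix $S_n$ has as many eigenvalues above $\psi(\alpha)$ as $\Sigma$ has above $\alpha$.

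Taking $\alpha=s_j\pm\epsilon$ for all small rational $\epsilon>0$ shows that, almost surely, $a_j\to\psi_j$ and the other sample eigenvalues eventually stay a fixed distance from $\psi_j$. These conclusions do not depend on how the samples for different $n$ are coupled: each $\sqrt{a_i}$ is Lipschitz in $X$, so concentration and the Borel--Cantelli lemma apply.

\emph{Continuation.} Define
\begin{gather*}
Q(\omega)=\Sigma^{1/2}(S_n-\psi(\omega)I)^{-1}\Sigma^{1/2},\qquad
\bar Q(\omega)=\frac{\omega}{\psi(\omega)}\Sigma(\Sigma-\omega I)^{-1},\\
\Delta(\omega,\omega')=1-y\int\frac{s^2\,\dd H(s)}{(s-\omega)(s-\omega')},\qquad\text{so that}\quad
\psi(\omega)-\psi(\omega')=(\omega-\omega')\Delta(\omega,\omega').
\end{gather*}
Put $\omega_\lambda=-\lambda/\kappa$. By \eqref{mp}, $\psi(\omega_\lambda)=-\lambda$, so $Q(\omega_\lambda)=B$ and $\bar Q(\omega_\lambda)=\Sigma(\kappa\Sigma+\lambda I)^{-1}$. By \eqref{slope}, $\kappa$ is continuous in $\lambda$ and is the limit of the solutions $\kappa_n$ of \eqref{mp} for $(H_n,p/n)$. Thus the matrix $\bar B$ of Lemma \ref{lem2} satisfies $\|\bar B-\bar Q(\omega_\lambda)\|\to0$. Moreover, $\Lambda\bar B=I-\kappa_n\bar B$ and $1+n^{-1}\tr\bar B'=1/\kappa_n'$ give
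\[
1/\rho_{\lambda,\lambda'}=1-\kappa_n\kappa_n'\,n^{-1}\tr(\bar B\bar B')\longrightarrow\Delta(\omega_\lambda,\omega_{\lambda'}).
\]
Now use Lemma \ref{lem3} with $z=\mu$, enlarging $M$ as needed, and the Borel--Cantelli lemma. Almost surely,
\begin{equation}\label{cont}
\mu\T\big[Q(\omega)-\bar Q(\omega)\big]\mu\to0,\qquad
\mu\T\big[\Delta(\omega,\omega')Q(\omega)Q(\omega')-\bar Q(\omega)\bar Q(\omega')\big]\mu\to0
\end{equation}
at $\omega=\omega_\lambda$, $\omega'=\omega_{\lambda'}$ for all rational $\lambda,\lambda'>0$.

Consider the open set of $\omega\in\mathbb C\setminus[0,\infty)$ with $\psi(\omega)\notin[0,\infty)$. It contains every $\omega\notin[0,\infty)$ of large modulus, because $\Im\psi(\omega)=\Delta(\omega,\bar\omega)\Im\omega$ and $\psi(\omega)-\omega$ is bounded at infinity. Let $\Omega$ be the component containing these points. It contains the unbounded curve $\{\omega_\lambda:\lambda>0\}$. It also contains the rays $\{s_j+\mathrm i\eta:\eta>0\}$, on which $\Delta(\omega,\bar\omega)\ge\psi'(s_j)>0$. On $\Omega$ the functions in \eqref{cont} are analytic in each variable and locally bounded, uniformly in $n$. Vitali's theorem, applied in one variable at a time, extends \eqref{cont} to all $\omega,\omega'\in\Omega$.

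\emph{Poles.} Take $\omega=s_j+\mathrm i\eta$ with $\eta>0$ small. The spectral decompositions of $S_n$ and $\Sigma$, with the gaps around $\psi_j$ and $s_j$, give almost surely
\begin{align*}
\limsup_n\big\|(\psi_j-\psi(\omega))Q(\omega)-P_j\big\|&\le C\eta,\\
\limsup_n\big\|(\psi_j-\psi(\omega))\bar Q(\omega)-s_j\chi_jv_jv_j\T\big\|&\le C\eta,
\end{align*}
with $C$ independent of $\eta$. Multiply \eqref{cont} by $\psi_j-\psi(\omega)$, let $n\to\infty$, and then let $\eta\to0$. The first relation gives the formula for $\mu\T P_j\mu$. The second, with $\omega'=\omega_\lambda$, gives
\[
\frac{\psi_j+\lambda}{s_j+\lambda/\kappa}\,\mu\T P_jB\mu=s_j\chi_j\frac{s_j}{\kappa s_j+\lambda}\beta_j+o(1),
\]
which is the formula for $\mu\T P_jB\mu$. With $\omega'=s_k+\mathrm i\eta$ and the further factor $\psi_k-\psi(\omega')$, it gives
\[
\Delta(s_j,s_k)\,\mu\T P_jP_k\mu=\I\{j=k\}s_j^2\chi_j^2\beta_j+o(1).
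\]
Finally $\Delta(s_j,s_j)=\psi'(s_j)$, and $\Delta(s_j,s_k)>0$ by the Cauchy--Schwarz inequality and Assumption \ref{as5}. \qed

\subsection*{Proof of Theorem \ref{thm2}}
The error of SEDA is given by \eqref{A} with $B$ replaced by
\[
\widetilde B=B+\sum_{j\in\mathbb J}\gamma_jP_j,\qquad
\gamma_j=\frac1{a_j+\lambda(1-\ell_j)}-\frac1{a_j+\lambda}\longrightarrow\frac{d_j}{s_j\chi_j}.
\]
All limits here are almost sure. For $q=1,2$, the symmetric matrix $\widetilde B^q-B^q$ has bounded rank and bounded norm and is independent of $g_1,g_2$. Given $X$, the variable $\|(\widetilde B^q-B^q)g_i\|^2$ is thus at most $C/n$ times a chi-squared variable with boundedly many degrees of freedom, so it tends to zero. The norms $\|g_i\|$ stay bounded. Therefore, up to $o(1)$, the replacement adds $\mu\T(\widetilde B-B)\mu$ to $A_1$ and $A_2$, and $\mu\T(\widetilde B^2-B^2)\mu$ to $A_3$. By Lemma \ref{lem1},
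\begin{align*}
\mu\T(\widetilde B-B)\mu&=\sum_j\gamma_j\,\mu\T P_j\mu=U_1^*-U_1+o(1),\\
\mu\T(\widetilde B^2-B^2)\mu&=2\sum_j\gamma_j\,\mu\T P_jB\mu+\sum_{j,k}\gamma_j\gamma_k\,\mu\T P_jP_k\mu=U_2^*-U_2+o(1).
\end{align*}
Combine this with \eqref{Aapprox} at $t=n^{-1/4}$, which did not use Assumption \ref{as3}. Since $\kappa_n\to\kappa$, passing from $(H_n,p/n)$ to $(H,y)$ changes the four functionals by $o(1)$. The denominator stays away from zero, because $U_2^*=\|\widetilde B\mu\|^2+o(1)$ and $T_2>0$ when $H\ne\delta_0$. The theorem follows. \qed

\end{document}
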